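# Limits of local error prediction for analog particle tracing Monte Carlo in drift-free backgrounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheap a priori variance predictors for analog particle tracing Monte Carlo use the model parameters in one histogram bin. We determine how accurate any such predictor can be when the background outside the bin is heterogeneous. We consider neutral particles in $\mathbb R^d$, $d\ge2$, in a stationary, drift-free background where each collision ionizes with probability at least $1/L$. The bin is fixed and convex, with constant collision rate and temperature, and collisions are counted over the whole life of a particle.

For a uniform temperature, we prove that the ratio of the second moment of the count to its mean is at most $(2\beta+o(1))\sqrt L$ as $L\to\infty$, uniformly over all collision rate profiles and sources. The constant $\beta$ is explicit and optimal. If at most half of the particles score in the bin, the best predictor that knows the bin and the exact mean has a worst-case error factor of order exactly $L^{1/4}$. If $d\ge3$ and the background is known in a surrounding ball of radius $\rho$, with the collision rate between fixed positive bounds there, the order is $1+L^{1/4}\rho^{-(d-1)/2}$. Finally, we construct a background with arbitrarily small variations of temperature and collision rate in which the ratio is of order $L$. Allowing such temperature variations raises the optimal factor from $L^{1/4}$ to $L^{1/2}$.

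Keywords: kinetic equation, variance prediction, heterogeneous background, lower bound, Knudsen pump

## 1 Introduction

Neutral particles in the plasma edge of a fusion device are commonly simulated by tracing independent trajectories and counting their collisions on a grid. For a stationary plasma with mean velocity $u_p=0$, the underlying kinetic equation is

$$
\underbrace{\partial_tf+v\cdot\nabla_xf}_{\text{free flight}}=\underbrace{f_{\rm src}}_{\text{source}}-\underbrace{R_i(x)f}_{\text{ionization}}+\underbrace{R_{cx}(x)\Big(M(v\mid x)\int f\,dv'-f\Big)}_{\text{charge exchange}}. \tag{1}
$$

Here $M(\cdot\mid x)$ is the centred Maxwellian with variance $\sigma_p^2(x)$ in each component, and $R=R_i+R_{cx}$ is the total collision rate. We assume $R_i\ge R/L$, so that a particle has on average at most $L$ collisions.

Let $S$ be the number of collisions of one particle in a bin $B$, and define

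$$
\mu=\langle S\rangle,\qquad F=\frac{\langle S^2\rangle}{\langle S\rangle},\qquad\text{so that}\qquad \mathbb V[S]=\mu(F-\mu). \tag{2}
$$

With $N$ particles, the analog density estimator has squared relative error $(F/\mu-1)/N$. We call $F$ the *inflation factor*. It equals 1 if no particle scores twice, and it always satisfies $1\le F\le2L-1$.

Maes et al. [1] interpret $S$ as a correlated binomial experiment and approximate it by a two-state Markov process. For a rarely visited bin, their predictor amounts to $F\approx(1+\lambda_j)/(1-\lambda_j)$. The probability $\lambda_j$ of staying in the bin for one flight is computed from local parameters [2]. Their worst-case expressions correspond to $F$ of order $L$. They derive the predictor for homogeneous backgrounds, propose to apply it cell by cell, and leave the effect of heterogeneity open [1, Sections 6.1 and 7].

In the literature, exact descriptions of the variance are available through moment equations [3], Kac-type formulas for collision numbers [4] and, recently, a variance decomposition [5]. These require the solution of a transport problem in the whole domain. Cauchy-type formulas [6] do not depend on the scattering inside a region, but they give mean values under isotropic illumination. The isoperimetric inequalities of Dresner [7] concern bare bodies. The scale $\sqrt L$ is classical for homogeneous media in plane geometry, where it appears in the collision density on a line [4] and in the albedo of a half-space [8]. We are not aware of an earlier bound of this order for arbitrary heterogeneous surroundings, or of a lower bound for all local predictors.

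In this paper, we obtain matching upper and lower bounds on $F$ and on the factor by which the best local predictor can miss the variance. The table gives their orders for a fixed convex bin, under the assumptions of Section 2.1. In the last column, the predictor is given the exact mean $\mu$, and at most half of the particles score in the bin.

| Backgrounds | Region known to the predictor | Largest $F$ | Optimal error factor |
|---|---|---|---|
| $d\ge2$, uniform temperature | the bin | $\sqrt L$ | $L^{1/4}$ |
| $d\ge3$, uniform temperature, $R$ between fixed positive bounds on a ball of radius $\rho$ | that ball | $1+\sqrt L\,\rho^{1-d}$ | $1+L^{1/4}\rho^{-(d-1)/2}$ |
| $d\ge2$, $\sigma_p$ varies by a factor of at most $1+\eta$, for any fixed $\eta>0$ | the bin | $L$ | $L^{1/2}$ |

In the first row we also find the optimal constant in $F$. To leading order, no arrangement of cavities, channels or layers returns particles to the bin more often than a dense homogeneous plasma does.

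Section 2 fixes the setting and decomposes the particle dynamics along straight lines. Section 3 bounds the inflation factor at uniform temperature, and Section 4 derives the consequences for predictors. Section 5 treats temperature variations. Section 6 comments on the assumptions, and Section 7 concludes. One calculation is deferred to Appendix A.

## 2 Particle dynamics and the inflation factor

In this section, we express $F$ through the expected number of returns to the bin. We then write the associated quadratic form as an integral over lines.

### 2.1 Assumptions

We work in $\mathbb R^d$ with $d\ge2$. The bin $B$ is compact and convex with nonempty interior, and $I$ is its indicator function. A *background* consists of bounded, measurable, time-independent functions $R_i,R_{cx}\ge0$ and $\sigma_p$, with $\inf\sigma_p>0$, such that

$$
R=R_j>0\ \text{ and }\ \sigma_p=\sigma\ \text{ on }B,\qquad R_i\ge R/L\ \text{ on }\mathbb R^d,\qquad L\ge2 .
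$$

It is *isothermal* if $\sigma_p\equiv\sigma$.

A particle with position $x$ and velocity $v$ flies until $\int_0^tR(x+t'v)\,dt'$ reaches an independent standard exponential variable $\tau$. If this never happens, the particle is lost. At a collision, it is ionized with probability $R_i/R$ and otherwise draws a new velocity from the local Maxwellian. With $x_1,x_2,\dots$ the collision points, $S=\sum_kI(x_k)$. A *source* is any law of the initial position and velocity for which $\mu>0$.

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d,B,R_j,\sigma$ and on the parameters $R_\pm,\eta$ introduced later. They do not depend on $L$, $\rho$, the source or the rest of the background.

### 2.2 Returns to the bin

Let $u(x)$ be the expected number of collisions in $B$ from a collision at $x$ onwards, that collision included. Then $u\le L$, and $u\ge1$ on $B$. Write $S^2=\sum_kI(x_k)\big(2\sum_{l\ge k}I(x_l)-1\big)$. The Markov property gives the familiar second moment formula [3, 4]

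$$
\langle S^2\rangle=\Big\langle\sum_kI(x_k)\big(2u(x_k)-1\big)\Big\rangle,\qquad\text{hence}\qquad 2\inf_Bu-1\le F\le2\sup u-1 . \tag{3}
$$

Call a background *standard* if $R_i=R/L$ and $R$ has a positive lower bound outside a bounded set. For upper bounds on $u$, it suffices to consider standard backgrounds. To see this, count only the collisions before the particle first leaves a large ball. This count is unaffected by setting $R=R_j$ outside the ball. Its mean does not decrease when $R_i/R$ is lowered to $1/L$ at fixed $R$. It increases to the full count as the ball grows.

In a standard background every flight ends. Let $K$ be the transition operator for one flight, and put

$$
c=1-1/L,\qquad G=\sum_{k\ge0}c^kK^k,\qquad dm=R\,dx .
$$

Then $u=GI=I+cKu$. Moreover, $K(x,dx')=k(x,x')\,dm(x')$ with

$$
k(x,x')=\int_0^\infty t^{-d}M\Big(\frac{x'-x}{t}\,\Big|\,x\Big)e^{-t\bar R(x,x')}\,dt, \tag{4}
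$$

where $\bar R$ is the average of $R$ over the segment from $x$ to $x'$. This kernel has a positive lower bound whenever $|x-x'|$ and $\bar R$ are bounded.

Since $B$ is convex, there is therefore a $\delta=\delta(B,R_j,\sigma)>0$ such that, for every $x\in B$, the measure $K(x,\cdot)$ dominates $\delta$ times the uniform distribution on $B$. Let $\bar u$ be the average of $u$ over $B$, and let $U=\sup u$. Outside $B$ we have $u\le cU$, so $U=\sup_Bu$. On $B$,

$$
1+c\delta\bar u\le u\le1+\delta\bar u+(1-\delta)U .
$$

Together with (3), this gives

$$
U\le\bar u+1/\delta,\qquad\text{and}\qquad F\ge\delta\bar u\ \text{ for every source.} \tag{5}
$$

### 2.3 Decomposition along lines

Let the background be standard and isothermal. The kernel (4) is then symmetric, so $K$ is a self-adjoint contraction on $L^2(m)$. Define the positive definite form

$$
Q(f,h)=\int f\,(h-cKh)\,dm,\qquad Q(f)=Q(f,f).
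$$

We have $Q(f,u)=\int_Bf\,dm$, and in particular $Q(u)=m(B)\bar u$.

For $v\ne0$ and $z\perp v$, consider the line $t\mapsto z+tv$ with the optical coordinate $y=\int_0^tR(z+t'v)\,dt'$, which ranges over all of $\mathbb R$. Give the set of lines the measure $d\Lambda=|v|M(v)\,dz\,dv$. Then

$$
M(v)\,dv\,dm(x)=dy\,d\Lambda .
$$

A function $f\in L^2(m)$ thus defines an element of $L^2(dy)$ on almost every line. On that line, set $\psi=\frac12e^{-|\cdot|}*f$, so that $\psi-\psi''=f$, with primes denoting derivatives in $y$.

A flight covers an exponentially distributed optical distance, and $M$ is even. Hence $Kf(x)=\int\psi(x,v)M(v)\,dv$. It follows that $Q(f)=\int Q_{\rm line}(f)\,d\Lambda$, where by Plancherel's theorem

$$
Q_{\rm line}(f)=\frac1{2\pi}\int\frac{L^{-1}+\xi^2}{1+\xi^2}\,|\hat f(\xi)|^2d\xi=\int\Big(\frac{f^2}L+c(f-\psi)^2+c\,\psi'^2\Big)dy . \tag{6}
$$

This is a form of the classical even-parity variational principle [9]. In (6), the profile of $R$ enters only through the coordinate $y$.

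## 3 The worst-case variance in isothermal backgrounds

In this section, we first derive an explicit upper bound on $F$. We then sharpen its leading constant and construct backgrounds that attain it. All backgrounds in the derivations are standard and isothermal.

### 3.1 An explicit upper bound

For a bounded measurable set $A$, let $r_A$ be the radius of a ball with the same volume, and define

$$
a(A)=\langle|v|^{-1}\rangle\,r_A\sup_AR,\qquad \langle|v|^{-1}\rangle=\frac{\Gamma(\frac{d-1}2)}{\sqrt2\,\sigma\,\Gamma(\frac d2)} .
$$

Among sets of a given volume, a ball centred at $x$ maximizes the integral of $|x'-x|^{1-d}$. Polar coordinates therefore give, for every $x$,

$$
KI_A(x)\le\int\!\!\int_0^\infty(RI_A)(x+tv)\,dt\,M(v)\,dv=\frac{\langle|v|^{-1}\rangle}{|\mathbb S^{d-1}|}\int_A\frac{R(x')\,dx'}{|x'-x|^{d-1}}\le a(A). \tag{7}
$$

On a line, let $\ell_A=\int I_A\,dy$. The reciprocal of the multiplier in (6) is $1+c/(L^{-1}+\xi^2)$, and $|\hat I_A|\le\ell_A$. By the Cauchy–Schwarz inequality,

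$$
\Big(\int fI_A\,dy\Big)^2\le Q_{\rm line}(f)\Big(\ell_A+\tfrac12\sqrt L\,\ell_A^2\Big).
$$

We have $\int\ell_A\,d\Lambda=m(A)$. Applying (7) to both half-lines gives

$$
\int\ell_A^2\,d\Lambda=\int_A\int\ell_A(x,v)M(v)\,dv\,dm(x)\le2a(A)m(A).
$$

A second use of Cauchy–Schwarz, now over the lines, yields

$$
\Big(\int_Af\,dm\Big)^2\le Q(f)\,m(A)\big(1+a(A)\sqrt L\big)\qquad\text{for all }f\in L^2(m). \tag{8}
$$

For $f=GI_A$ we have $Q(f)=\int_Af\,dm$. Thus the $m$-average of $GI_A$ over $A$ is at most $1+a(A)\sqrt L$.

Arbitrary sources require a pointwise bound. We obtain one by a level set iteration in the manner of Stampacchia [10]. Put $a=a(B)$ and $a_n=2^{-n/d}a$, and define

$$
A_0=B,\qquad A_{n+1}=\{x\in A_n:\ GI_{A_n}(x)>1+2a_n\sqrt L\}.
$$

Suppose that $|A_n|\le2^{-n}|B|$, so that $a(A_n)\le a_n$. On $A_n$, the function $GI_{A_n}-1$ is nonnegative and has integral at most $a_n\sqrt L\,|A_n|$. Markov's inequality gives $|A_{n+1}|\le|A_n|/2$. By induction, $a(A_n)\le a_n$ for all $n$.

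Let $U_n=\sup GI_{A_n}$. Split a trajectory at its first collision in $A_n\setminus A_{n+1}$. All earlier collisions in $A_n$ lie in $A_{n+1}$, so the strong Markov property gives

$$
U_n\le U_{n+1}+1+2a_n\sqrt L .
$$

Moreover, $GI_{A_n}=I_{A_n}+cGKI_{A_n}$, so (7) gives $U_n\le1+La_n$. For $n=\lceil\frac d2\log_2L\rceil$, this is at most $1+a\sqrt L$. We sum the recursion up to this index and use $\sum_{i\ge0}2^{-i/d}\le2d$, which gives

$$
U\le(4d+1)a\sqrt L+\tfrac d2\log_2L+2 .
$$

With (3), we have proved the following.

**Theorem 1.** *For $d\ge2$, every isothermal background and every source,*

$$
F\le(8d+2)\,\langle|v|^{-1}\rangle R_j\,r_B\sqrt L+d\log_2L+3 .
$$

**Remark 1.** This derivation does not use convexity of $B$. Apart from $L$, the bound involves only the volume of the bin and the parameters inside it.

### 3.2 The optimal constant

We now show that $U\le(\beta+o(1))\sqrt L$ uniformly over the backgrounds, where

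$$
\beta=\frac{R_j|B|}{\sigma|\partial B|}
$$

and $|\partial B|$ is the surface area. The idea is to distribute the ionization term in (6) over the velocities, in proportion to the square of their component away from the bin.

**Outside the bin.** Take $f=u$ in (6), and put $s=1/(L-1)$. Define

$$
w(x,v)=\frac{v\cdot\nabla\operatorname{dist}(x,B)}\sigma\ \ (x\notin B),\qquad w=0\ \ (x\in B),\qquad g=\frac{\sqrt s\,w}{\sqrt{1+sw^2}} .
$$

Since $u$ does not depend on $v$ and $\int w^2M\,dv\le1$,

$$
\frac{Q(u)}c\ge\iint\big(\psi'^2+(u-\psi)^2+sw^2u^2\big)\,dy\,d\Lambda .
$$

Minimizing over the value of $u$ gives $(u-\psi)^2+sw^2u^2\ge g^2\psi^2$. The integrand is therefore at least $\psi'^2+g^2\psi^2\ge-2g\psi\psi'$.

The distance to a convex set is a convex function, and $\sigma w$ is its derivative along the line. Hence $g$ is a bounded nondecreasing function of $t$. On almost every line $\psi\in H^1(dy)$, so $\psi$ vanishes at both ends. Integration by parts in $t$ gives

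$$
-\int2g\psi\psi'\,dy=\int\psi^2\,dg ,
$$

where $dg$ is a nonnegative measure.

Almost every line that meets $B$ crosses its interior, and enters and leaves at points with a unique outward normal $n$. At those two points, $dg$ has atoms of size $|g|$, evaluated with the exterior limit $w=v\cdot n/\sigma$. We use this value of $w$ on $\partial B$ from now on. We keep only the atoms and use $|v|\,dz=\sigma|w|\,dA$, with $dA$ the surface measure. Since $Q(u)\le m(B)U$, we obtain

$$
\frac{m(B)U}c\ge\sigma\sqrt s\int_{\partial B}\int\frac{w^2\psi^2}{\sqrt{1+sw^2}}\,M\,dv\,dA . \tag{9}
$$

**Inside the bin.** We next compare the boundary values of $\psi$ with $U$. The difference $\phi=U-\psi$ is the convolution of $\frac12e^{-|\cdot|}$ with $U-u\ge0$. Therefore $\phi(y')\ge e^{-|y-y'|}\phi(y)\ge0$.

Consider a chord of $B$ with optical length $\ell=\ell_B$. The integral of $\phi$ over the chord is at least $1-e^{-\ell}$ times the value of $\phi$ at either endpoint. Integration over the lines gives

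$$
\sigma\int_{\partial B}\int|w|(1-e^{-\ell})\,\phi\,M\,dv\,dA\le2\int_B(U-Ku)\,dm\le2m(B)(1+1/\delta). \tag{10}
$$

The last step uses $Ku\ge u-1$ on $B$ and (5).

**Combining the estimates.** For $\nu>0$, let $E_\nu\subset\partial B\times\mathbb R^d$ be the set on which $|w|\le\nu(1-e^{-\ell})$, and let

$$
J_{\nu,L}=\iint_{E_\nu}\frac{w^2}{\sqrt{1+sw^2}}\,M\,dv\,dA .
$$

Neither depends on the background outside $B$. Restrict the integral in (9) to $E_\nu$ and insert $\psi^2\ge U^2-2U\phi$. On $E_\nu$ we have $w^2\le\nu|w|(1-e^{-\ell})$, so (10) bounds the term containing $\phi$. After division by $\sqrt s\,U$, we find

$$
\sigma J_{\nu,L}\,U\le m(B)\Big(\frac L{\sqrt{L-1}}+4\nu(1+1/\delta)\Big).
$$

Almost everywhere on $\partial B\times\mathbb R^d$ we have $\ell>0$. Hence $\lim_{\nu\to\infty}\lim_{L\to\infty}J_{\nu,L}=|\partial B|$. Taking the limits in this order proves

$$
U\le(\beta+o(1))\sqrt L,\quad\text{uniformly over all isothermal backgrounds.} \tag{11}
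$$

### 3.3 Backgrounds that attain the constant

Let $\Omega\supseteq B$ be compact and convex. The *dense background* for $\Omega$ is the standard isothermal background with $R=R_j$ on $\Omega$ and $R=R_w$ outside, where $R_w$ is large. Consider the test function

$$
f(x)=\exp\Big(-\frac{R_w\operatorname{dist}(x,\Omega)}{\sigma\sqrt L}\Big).
$$

The multiplier in (6) is at most $L^{-1}+\xi^2$, and $f'=v\cdot\nabla f/R$. Thus

$$
Q(f)\le\int\Big(\frac{f^2}L+\frac{\sigma^2|\nabla f|^2}{R^2}\Big)dm=\frac{m(\Omega)}L+\frac{2R_w}L\int_{\mathbb R^d\setminus\Omega}f^2\,dx .
$$

By Steiner's formula, the area of $\{\operatorname{dist}(\cdot,\Omega)=r\}$ is a polynomial in $r$ with constant term $|\partial\Omega|$. The last term therefore tends to $\sigma|\partial\Omega|/\sqrt L$ as $R_w\to\infty$. Since $m(B)^2=Q(f,u)^2\le Q(f)\,m(B)\bar u$, we obtain

$$
\liminf_{R_w\to\infty}\bar u\ge\frac{R_j|B|}{R_j|\Omega|/L+\sigma|\partial\Omega|/\sqrt L}. \tag{12}
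$$

For $\Omega=B$, the right-hand side equals $\beta\sqrt L/(1+\beta/\sqrt L)\ge\beta\sqrt L-\beta^2$.

Now launch the particles uniformly in $B$ with Maxwellian velocities. By symmetry of $K$, the expected collision density with respect to $m$ is $Ku/m(B)$. On $B$ this is proportional to $u-1$. Formula (3) and Cauchy–Schwarz give

$$
F=1+2\,\frac{\int_B(u-1)^2dx}{\int_B(u-1)\,dx}\ge2\bar u-1 .
$$

Together with (3) and (11), this proves the following.

**Theorem 2.** *Fix $d\ge2$, the convex bin $B$, $R_j$ and $\sigma$. Let $F^*(L)$ be the supremum of $F$ over all isothermal backgrounds and all sources. Then $F^*(L)\ge2\beta\sqrt L-2\beta^2-1$, and*

$$
\lim_{L\to\infty}\frac{F^*(L)}{\sqrt L}=2\beta=\frac{2R_j|B|}{\sigma|\partial B|}.
$$

For a cube with side $h$, the worst-case inflation factor is thus asymptotic to $R_jh\sqrt L/(d\sigma)$.

## 4 The optimal accuracy of local variance predictors

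In this section, we define local predictors and determine their optimal worst-case accuracy. We first give them the bin only, and then a ball around it.

### 4.1 Local predictors

Let $\Omega\supseteq B$ be compact and convex. A predictor *local to* $\Omega$ is any positive function $\hat V$ of $B$, $L$, the exact mean $\mu$, and the restrictions of the background and the source to $\Omega$. Its cost is not restricted. The Markov predictor of [1], with its success probability calibrated to the exact mean, is local to $B$.

For a class of backgrounds, the *optimal error factor* is

$$
\mathcal E=\inf_{\hat V}\ \sup\ \max\Big(\frac{\hat V}{\mathbb V[S]},\frac{\mathbb V[S]}{\hat V}\Big).
$$

The supremum runs over the backgrounds in the class and all sources with $\mathcal P(S>0)\le\frac12$. Because $\mu^2\le\mathcal P(S>0)\langle S^2\rangle$, these problems satisfy $\mu F/2\le\mathbb V[S]\le\mu F$.

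If $F\le F_{\max}$ throughout the class, then $\mu/2\le\mathbb V[S]\le\mu F_{\max}$. The predictor $\hat V=\mu\sqrt{F_{\max}/2}$ shows that

$$
\mathcal E\le\sqrt{2F_{\max}} . \tag{13}
$$

For a lower bound, suppose that the class contains two backgrounds that agree on $\Omega$:

- The first has $R=0$ outside $\Omega$, and $F\le F_0$ for every source.
- The second has $\inf R>0$, and $F\ge F_1$ for every source.

In the first, a Maxwellian point source outside $\Omega$ has some mean $\mu_0>0$. Mixing in particles emitted away from $\Omega$ produces every mean in $(0,\mu_0]$.

In the second, a Maxwellian point source has a positive mean that tends to zero as the source recedes. This follows by dominated convergence, since the number of flights is dominated by a geometric variable and each flight has length at most $|v|\tau/\inf R$.

We can thus choose sources outside $\Omega$ that give the same mean $\mu\le\frac12$ in both backgrounds. Both problems satisfy $\mathcal P(S>0)\le\frac12$, and a local predictor returns the same value for them. Hence

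$$
\mathcal E\ge\sqrt{F_1/(2F_0)} . \tag{14}
$$

As the first background we always use the *open background* for $\Omega$. It is isothermal, with $R=R_j$ on $\Omega$, $R=0$ elsewhere and $R_i=R/L$.

### 4.2 Predictors that know the bin

Take $\Omega=B$. In the open background, each flight from $B$ is lost with probability at least $\int e^{-R_j\operatorname{diam}(B)/|v|}M(v)\,dv>0$. Thus $u\lesssim1$, and we may take $F_0\lesssim1$.

In the dense background with $R_w$ large enough, (5) and (12) give $F_1\gtrsim\sqrt L$. Theorem 1 gives $F_{\max}\lesssim\sqrt L$. Inserting these bounds in (13) and (14), we obtain the following.

**Theorem 3.** *Fix $d\ge2$, the convex bin $B$, $R_j$ and $\sigma$. For the class of all isothermal backgrounds, predictors local to $B$ have optimal error factor $\mathcal E\asymp L^{1/4}$.*

**Remark 2.** Replacing the two-state Markov process by an exact solution of the transport problem inside the bin still gives a predictor local to $B$. The lower bound therefore applies to every refinement of this kind.

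### 4.3 Predictors that know a neighbourhood

Let $d\ge3$, and let $\Omega_r$ be the closed ball of radius $r$ about the origin. Choose the unit of length so that $B\subset\Omega_1$. Fix $0<R_-\le R_j\le R_+$. For $\rho\ge1$, let $\mathcal C_\rho$ be the class of isothermal backgrounds with $R_-\le R\le R_+$ on $\Omega_\rho$.

Consider a standard background in $\mathcal C_\rho$. By symmetry of $K$ and the lower bound on (4),

$$
Q(u)\ge\frac c2\iint k(x,x')\big(u(x)-u(x')\big)^2dm\,dm\gtrsim\iint_{\substack{x,x'\in\Omega_\rho\\|x-x'|\le2}}\big(u(x)-u(x')\big)^2dx\,dx' .
$$

Let $1\le r\le\rho$ and $n=\lceil r\rceil$. For $x,x'\in\Omega_r$, put $z_i=x+\frac in(x'-x)$. Then $|z_{i+1}-z_i|\le2$, and

$$
\big(u(x)-u(x')\big)^2\le n\sum_{i=0}^{n-1}\big(u(z_i)-u(z_{i+1})\big)^2 .
$$

Each linear map $(x,x')\mapsto(z_i,z_{i+1})$ has determinant $n^{-d}$. Integration therefore gives the Poincaré inequality

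$$
\frac1{|\Omega_r|^2}\iint_{\Omega_r\times\Omega_r}\big(u(x)-u(x')\big)^2dx\,dx'\lesssim r^{2-d}Q(u).
$$

Write $u_r$ for the Lebesgue average of $u$ over $\Omega_r$. It follows that

$$
|\bar u-u_1|\lesssim Q(u)^{1/2},\qquad|u_{r/2}-u_r|\lesssim r^{1-d/2}Q(u)^{1/2}.
$$

These differences are summable over $r=2,4,8,\dots$ because $d\ge3$. For the largest power of two $r\le\rho$, we apply (8) with $A=\Omega_r$:

$$
u_r^2\lesssim r^{-d}\big(1+r\sqrt L\big)Q(u)\lesssim\sqrt L\,\rho^{1-d}Q(u).
$$

Hence $\bar u^2\lesssim(1+\sqrt L\,\rho^{1-d})\,Q(u)$. Since $Q(u)=m(B)\bar u$, relations (3) and (5) and the reduction of Section 2.2 give

$$
F\le2\sup u\lesssim1+\sqrt L\,\rho^{1-d}\qquad\text{throughout }\mathcal C_\rho . \tag{15}
$$

For the lower bound, take $\Omega=\Omega_\rho$. The function $u$ of the open background is at most that of the standard homogeneous background $R\equiv R_j$. The latter belongs to $\mathcal C_L$, so (15) gives $F_0\lesssim1$.

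If $\rho\le\sqrt L$, then $\rho^d/L\le\rho^{d-1}/\sqrt L$. By (5) and (12), the dense background with large $R_w$ then has $F_1\gtrsim\sqrt L\,\rho^{1-d}$. If $\rho>\sqrt L$, the trivial bounds $F\ge1$ and $\mathcal E\ge1$ suffice. With (13) and (14), we have proved the following.

**Theorem 4.** *Fix $d\ge3$, the convex bin $B\subset\Omega_1$, $R_j$, $\sigma$ and $R_\pm$. Uniformly in $L\ge2$ and $\rho\ge1$, the supremum of $F$ over $\mathcal C_\rho$ and all sources is of order $1+\sqrt L\,\rho^{1-d}$. For this class, predictors local to $\Omega_\rho$ have*

$$
\mathcal E\asymp1+L^{1/4}\rho^{-(d-1)/2}.
$$

**Remark 3.** In three dimensions, a bounded error factor on $\mathcal C_\rho$ is possible exactly when $\rho\gtrsim L^{1/4}$. This radius is much smaller than the diffusion length, which is of order $L^{1/2}$. From this radius on, $F\asymp1$, so the value $(1+\lambda_j)/(1-\lambda_j)$ from [1] has the correct order whatever the collision rate is further away.

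## 5 Backgrounds with temperature variations

In this section, we show that Theorem 1 fails under arbitrarily small temperature variations. The mechanism resembles a Knudsen pump, in which a periodic temperature field and a periodic geometry drive a one-way flow [11]. We construct such a pump for equation (1), direct it towards the bin, and verify trapping with a Foster–Lyapunov function [12].

### 5.1 Construction

Let $\eta\in(0,1)$, and place the origin in $B$. Define

$$
R_0(x)=R_j\prod_{i=1}^d\frac1{\alpha(x_i)},\qquad\alpha(t)=1+\kappa\cos t,
$$

where $x_i$ now denotes a coordinate, and $\kappa\in(0,1)$ is so small that $|R_0/R_j-1|\le\eta$. Let $T=[-\pi,\pi]^d$ be the period cell. Write $K_\theta$ for the flight operator with rate $R_0$ and $\sigma_p\equiv\theta$.

Appendix A provides a number $\sigma'\in(\sigma,(1+\eta)\sigma)$ and a map $H(x)=x+\chi(x)$, with $\chi$ bounded and periodic, such that

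$$
K_\sigma H=H,\qquad K_{\sigma'}H=H+b,\qquad\min_{|n|=1}\int_T\max(-n\cdot b,0)\,dx>0 . \tag{16}
$$

Here $b$ is a bounded periodic vector field. In the coordinates $H$, a flight has mean displacement zero at the lower temperature and $b$ at the higher one.

We use the higher temperature wherever $b$ points inwards. With $n(x)=x/|x|$ and $n(0)=0$, put

$$
Y(x)=\max\big(-n(x)\cdot b(x),0\big).
$$

On $B$, take $R=R_j$ and $\sigma_p=\sigma$. Outside $B$, take $R=R_0$, with $\sigma_p=\sigma'$ where $Y>0$ and $\sigma_p=\sigma$ elsewhere. Finally, set $R_i=R/L$. The flight operator $K$ does not depend on $L$.

### 5.2 Trapping

Let $K^0$ be the flight operator with this $\sigma_p$ and with rate $R_0$ everywhere. Outside $B$, (16) gives $n\cdot(K^0H-H)=-Y$.

For any vectors $H\ne0$ and $\Delta$,

$$
|H+\Delta|\le|H|+\frac H{|H|}\cdot\Delta+\frac{|\Delta|^2}{2|H|}.
$$

The increment of $H$ over one flight has a bounded second moment, and $H/|H|=n+O(1/|x|)$. Therefore, for large $|x|$,

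$$
K^0|H|-|H|\le-Y+O(1/|x|).
$$

On $x+T$, the transition density from $x$ has a uniform positive lower bound, and $n(\cdot)=n(x)+O(1/|x|)$. By (16), there is a $\gamma>0$ such that $K^0Y\ge2\gamma-O(1/|x|)$. The function

$$
W=|H|-Y+\sup Y
$$

is nonnegative, equals $|x|+O(1)$, and satisfies $K^0W-W\le-2\gamma+O(1/|x|)$.

To pass from $K^0$ to $K$, couple the two flights by using the same $v$ and $\tau$. Both have length at most $\zeta=|v|\tau/((1-\eta)R_j)$, and they coincide if $\zeta<\operatorname{dist}(x,B)$. Otherwise, the values of $W$ at their endpoints differ by at most $2\zeta+O(1)$. Hence $KW-K^0W\to0$ as $|x|\to\infty$.

It follows that $KW-W\le-\gamma$ outside some ball. Inside that ball, $KW-W$ is bounded, and $KI$ has a positive lower bound by (4). Thus there is a constant $C>0$, independent of $L$, with

$$
KW-W\le-\gamma+C\,KI\qquad\text{on }\mathbb R^d .
$$

We apply $G$ to both sides. The series converge because $K^kW\le W+O(k)$. On the left,

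$$
G(KW-W)=-W+(1-c)GKW\ge-W .
$$

On the right, $G1=L$ and $GKI=Ku$. Hence $C\,Ku\ge\gamma L-W$, and on $B$,

$$
u=1+cKu\ge1+\frac{\max(\gamma L-\sup_BW,\,0)}{2C}\gtrsim L .
$$

By (3), $F\gtrsim L$ for every source. We compare this background with the open background for $B$ in (14), and use $F\le2L-1$ in (13). This gives the last result.

**Theorem 5.** *Fix $d\ge2$, the convex bin $B$, $R_j$, $\sigma$ and $\eta\in(0,1)$. There are profiles $R$ and $\sigma_p$, independent of $L$, with*

$$
|R/R_j-1|\le\eta,\qquad\sigma\le\sigma_p\le(1+\eta)\sigma,
$$

*such that the drift-free background with $R_i=R/L$ has $F\asymp L$ for every source. For the class of all backgrounds with $\sigma\le\sigma_p\le(1+\eta)\sigma$, predictors local to $B$ have $\mathcal E\asymp L^{1/2}$.*

**Remark 4.** The constants in Theorem 5 depend on $\eta$, and the proof does not estimate them. The theorem gives the growth rate in $L$. It does not say how large $L$ must be for a given temperature variation to matter.

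## 6 Important remarks

This section discusses which parts of the setting can be changed.

### 6.1 Boundaries and time windows

Absorbing walls and a finite recording window can only reduce the number of scores that follow a given score. The upper bounds on $F$ in Theorems 1, 2 and 4 therefore remain valid with both. The lower bounds are proved for whole-life counts only.

The upper bounds do not extend to periodic boundaries. For a homogeneous periodic domain $D$ with a uniform source and $R_i=R/L$, we have $F\ge\mu=L|B|/|D|$.

### 6.2 Other quantities of interest

Suppose that each collision in the bin scores $q(v_k)$, where $v_k$ is the Maxwellian velocity drawn at that collision. Whatever its value, the expected number of later collisions in $B$ is at most $\sup u$. Expanding the square gives

$$
\Big\langle\Big(\sum_kq(v_k)I(x_k)\Big)^2\Big\rangle\le\mu\big(\langle q^2\rangle+2\langle|q|\rangle^2\sup u\big).
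$$

The upper bounds on $u$ thus also control the momentum and energy estimators.

### 6.3 One-dimensional tests

For $d=1$, the coordinate $\int_0^xR$ maps the collision process of every standard isothermal background to the same homogeneous random walk. The values of $u$ in the bin then do not depend on the profile outside it. One-dimensional tests in such backgrounds cannot reveal the effect of dense surroundings found in Section 3.3.

## 7 Conclusions

We have determined the optimal worst-case accuracy, in its dependence on $L$, of local variance predictors for a fixed convex bin in a stationary, drift-free background in $\mathbb R^d$, $d\ge2$. At uniform temperature, the largest inflation factor is asymptotic to $2\beta\sqrt L$. If at most half of the particles score, the best predictor based on the bin and the exact mean has an error factor of order $L^{1/4}$. In three dimensions, fixed positive bounds on the collision rate out to a radius of order $L^{1/4}$ remove this loss, and no radius of smaller order does. Once temperature variations are allowed, no predictor local to the bin improves in order on what follows from $1\le F\le2L-1$.

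Several questions remain open. We do not know whether the logarithmic term in Theorem 1 is needed. We have not determined the analogue of Theorem 4 for $d=2$, nor how the crossover from $\sqrt L$ to $L$ depends on the size of the temperature variation.

## A Derivation of the periodic pump

In this appendix, we prove (16).

### A.1 Harmonic coordinates

On periodic functions, $K_\theta$ is self-adjoint with respect to $R_0\,dx$ on the torus $T$, and its transition density has a positive lower bound. It therefore contracts the oscillation of bounded functions by a fixed factor smaller than one (Doeblin's argument [12]).

The operators $K_\theta$ commute with reflections and permutations of the coordinates. Let $e(x)$ be the mean displacement of one flight under $K_\sigma$. It is bounded and periodic, and its component $e_i$ is odd in $x_i$ and even in the other coordinates. In particular, $\int_TeR_0\,dx=0$. The series

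$$
\chi=\sum_{k\ge0}K_\sigma^ke
$$

thus converges uniformly, and $H=x+\chi$ satisfies $K_\sigma H=H$.

The field $b^\theta=K_\theta H-H$ is bounded and periodic, with the same symmetries as $e$. Its components are therefore orthogonal in $L^2(T)$, have equal norms and have zero integrals. Suppose that $b_1^\theta\ne0$ in $L^2(T)$. Then, for every unit vector $n$,

$$
\int_T\max(-n\cdot b^\theta,0)\,dx=\frac12\int_T|n\cdot b^\theta|\,dx>0 ,
$$

and the minimum over $n$ is positive by compactness. It remains to find such a $\theta$ in $(\sigma,(1+\eta)\sigma)$.

### A.2 Dependence on the temperature

Suppose instead that $b_1^\theta=0$ almost everywhere for every $\theta$ in this interval. For a smooth periodic function $\varphi$, set

$$
\Phi(\theta)=\int_T\varphi\,b_1^\theta R_0\,dx .
$$

This is the integral of a fixed function of $v$, of at most linear growth, against the Maxwellian with variance $\theta^2$. It is therefore real analytic for $\theta>0$, and so it vanishes for all $\theta>0$.

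In the optical coordinate, a flight follows the flow of $X=R_0^{-1}v\cdot\nabla$ for the exponential time $\tau$, and $\langle\tau^k\rangle=k!$. Let $f$ be smooth with bounded derivatives of every positive order. Taylor's formula gives, uniformly in $x$ as $\theta\to0$,

$$
K_\theta f=f+\theta^2P_2f+\theta^4P_4f+O(\theta^6),
$$

where $P_kf$ is the average of $X^kf$ over a standard Gaussian $v$. In particular, $P_2f=R_0^{-1}\nabla\cdot(R_0^{-1}\nabla f)$.

The function

$$
h(x)=\sqrt{1-\kappa^2}\int_0^{x_1}\frac{dt}{\alpha(t)}
$$

satisfies $P_2h=0$, and $h-x_1$ is periodic. Hence $\omega=H_1-h$ is bounded and periodic. By self-adjointness,

$$
0=\Phi(\theta)=\int_T\omega\,(K_\theta\varphi-\varphi)R_0\,dx+\int_T\varphi\,(K_\theta h-h)R_0\,dx . \tag{17}
$$

The coefficient of $\theta^2$ gives $\int_T\omega\,\nabla\cdot(R_0^{-1}\nabla\varphi)\,dx=0$ for all $\varphi$. By the Fredholm alternative and elliptic regularity, every smooth periodic function with zero integral has the form $\nabla\cdot(R_0^{-1}\nabla\varphi)$. Thus $\omega$ is constant almost everywhere, and the first integral in (17) vanishes for all $\theta$. The coefficient of $\theta^4$ then gives $P_4h=0$.

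We now compute $P_4h$. Write $\alpha=\alpha(x_1)$, $p=\prod_{i\ge2}\alpha(x_i)$ and $D=\sum_{i\ge2}v_i\partial_i$. Omitting positive constant factors, we have $X=\alpha p\,(v_1\partial_1+D)$ and

$$
Xh=v_1p,\qquad X^2h=v_1\alpha p\,Dp,\qquad X^3h=v_1^2\alpha\alpha'p^2Dp+v_1\alpha^2p\,D(pDp).
$$

The part of $X^4h$ that is even in $v_1$ is

$$
v_1^2\alpha^2\alpha'p\,\big(D(p^2Dp)+2pD(pDp)\big)=v_1^2\alpha^2\alpha'p^2\big(4(Dp)^2+3pD^2p\big).
$$

Averaging over $v$ shows that $P_4h$ is a positive multiple of

$$
\alpha^2\alpha'p^2\big(4|\nabla p|^2+3p\,\Delta p\big).
$$

At $x=(\pi/2,0,\dots,0)$, we have $\alpha'=-\kappa$, $\nabla p=0$ and $\Delta p=-(d-1)\kappa(1+\kappa)^{d-2}\ne0$. This contradicts $P_4h=0$ and proves (16).
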